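\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PTN}{\mathrm{P}_{\mathrm{TN}}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Exact Threshold of Convex Line Spectral Estimation Against Spiky Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust line spectral estimation asks for $r$ off-grid frequencies from $N=n^d$ time samples, some of which are destroyed by spiky noise. The standard convex program, which minimizes a total variation norm plus an $\ell_1$ norm, is known to succeed in one and two dimensions when the numbers of sources and spikes are both $O(N/\log^2N)$. We determine its worst-case threshold for well separated sources with random phases, including the leading constant, in every dimension. Recovery succeeds when $r\le(1-\eta)\Lambda N/\log N$ and fails on Dirac combs when $r\ge(1+\eta)\Lambda N/\log N$, where $\Lambda$ is an explicit large deviation rate. For a suitable weight, the result covers any fraction below one of spikes with random phases, any fraction below one half of spikes with adversarial values, and missing samples. For the usual weight $N^{-1/2}$ and $o(N)$ spikes, the threshold is $N/\log N$ with constant one.
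\end{abstract}
\begin{IEEEkeywords}
Line spectral estimation, spiky noise, total variation norm, sharp threshold, large deviations.
\end{IEEEkeywords}

\section{Introduction}
Line spectral estimation (LSE) is the recovery of the frequencies and amplitudes of a sum of sinusoids from finitely many samples. In radar, imaging and channel estimation the frequencies are multidimensional and do not lie on a grid. In addition, faulty or saturated sensors replace some samples by unrelated values. This paper determines how many sources the standard convex method can resolve under such spiky noise.

Without noise, Cand\`es and Fernandez-Granda \cite{CFG14} showed that total variation (TV) minimization recovers separated sources. The required separation was reduced to $2.52/(n-1)$ in one dimension \cite{FG16} and to $3.36/(n-1)$ in two \cite{VDHP}. Randomly missing samples were treated in \cite{TBSR}.

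For spiky noise, Fernandez-Granda, Tang, Wang and Zheng \cite{FTWZ} analyzed the sum of the TV norm and an $\ell_1$ penalty with weight $\lambda=N^{-1/2}$ in one dimension. Valiulahi, Haddadi and Amini \cite{VHA} proved the two-dimensional theorem, which is our starting point. With $N=n^2$ samples, separation $3.36/(n-1)$ and $s$ expected spikes, they obtain exact recovery with probability $1-\epsilon$ if
\begin{equation}\label{old}
r\le C_r\frac{N}{\log^2(N/\epsilon)},\qquad s\le C_s\frac{N}{\log^2(N/\epsilon)}.
\end{equation}
Both proofs use random phases for the sources and for the spikes. Higher dimensions and missing samples are listed in \cite{VHA} as further problems.

Other guarantees tolerate more spikes. Robust Hankel matrix completion \cite{CC14} allows a small constant fraction, but needs $N\gtrsim r^2\log^3N$. Chen and De \cite{CD20} allow any fraction below one half, using a number of chosen samples that is quadratic in $r$ up to logarithms. For frequencies on the grid, Nguyen and Tran \cite{NT13} and Li \cite{Li13} obtain $r\lesssim N/\log^2N$ with a constant fraction of spikes, and \cite{NT13} also gives $r,s\lesssim N/\log N$. None of these results identifies a threshold.

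We replace (\ref{old}) by the condition $r\le(1-\eta)\Lambda N/\log(N/\epsilon)$, with a constant fraction of spikes and an explicit $\Lambda$. We also prove that $1-\eta$ cannot be replaced by $1+\eta$. Dirac combs are a classical obstruction to recovery \cite{CRT,FTWZ}. The main point here is that, to first order, no well separated support is worse than a comb. The exact constant needs separation $\alpha/n$ with a large constant $\alpha$. At the separation of \cite{VHA} we lose only a numerical factor.

The proof borrows several ideas. The deterministic certificate is that of \cite{CFG14}, and its use to localize an error measure follows \cite{CFG13}. We then prove a uniform $\ell_1$ inequality, related to the subspace embeddings of \cite{Tal90,CP15}, where the constants are unspecified. Splitting a vector by the sizes of its entries is common in this area \cite{HR17,Tik26}. Our covering estimates use Maurey's empirical method \cite{Carl85} and the perceptron argument \cite{Zhang02}. Enclosing unknown sets in a few containers goes back to \cite{KW82}, and the converse strengthens a second moment bound by concentration as in \cite{Frieze}. The new step is a count showing that, in a possible error vector, only one entry per $N/r$ units of mass pays the full cost $\log N$ for its position.

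Section \ref{sec:model} gives the model and Section \ref{sec:main} the theorems. Section \ref{sec:cert} reduces recovery to one inequality. Section \ref{sec:ex} contains examples and Section \ref{sec:con} concludes. The remaining proofs are in the Appendix.

\textbf{Notation.} We write $\langle x,y\rangle=\sum_k\bar x_ky_k$, $\sgn z=z/|z|$ with $\sgn0=0$, and $\|\cdot\|$ for the spectral norm. Distances on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are wrap-around $\ell_\infty$ distances unless stated otherwise. Logarithms are natural. The \emph{entropy} of a finite set is the logarithm of its cardinality. Points of a net need not lie in the set that they approximate. Finally, $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\phi}d\phi\le e^{t^2/4}$ is the modified Bessel function.

\section{Problem Formulation}\label{sec:model}
Let $m=\lfloor(n-1)/2\rfloor$, $J=\{-m,\dots,n-1-m\}^d$ and $N=n^d$. Any translate of $J$ gives an equivalent problem. For $f\in\mathbb T^d$ and a complex measure $\nu$, put
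\[
e_f=(e^{2\pi\ii k\cdot f})_{k\in J},\qquad \F\nu=\int e_f\,d\nu(f).
\]
The signal is $\mu=\sum_{j=1}^rc_j\delta_{f_j}$, with a fixed support $T=\{f_1,\dots,f_r\}$. The phases $h_j=\sgn c_j$ are independent and uniform on the unit circle. We observe
\[
Y_k=(\F\mu)_k+Z_k,\qquad k\in O\subset J.
\]
Independently of each other and of $h$, the samples are of four types:
\begin{itemize}
\item with probability $p$, \emph{clean}: $Z_k=0$;
\item with probability $p_0$, \emph{missing}: $k\notin O$;
\item with probability $p_1$, a \emph{random spike}: $\sgn Z_k$ is independent and uniform on the circle;
\item with probability $p_2$, an \emph{adversarial spike}: $Z_k$ is any complex number, possibly zero.
\end{itemize}
The nonzero moduli of the sources and random spikes, and the values of the adversarial spikes, may depend on all the random variables. We assume $p>p_2$ throughout. The setting of \cite{VHA} is $d=2$, $p_1=s/N$ and $p_0=p_2=0$.

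\section{Robust Total Variation Minimization}\label{sec:main}
\begin{defn}
The minimum separation $\Delta(T)$ is the least distance between two points of $T$.
\end{defn}

We study the program of \cite{FTWZ,VHA},
\[
\PTN:\quad\min_{\tilde\mu,\ \tilde Z\in\mathbb C^O}\ \|\tilde\mu\|_{\TV}+\lambda\|\tilde Z\|_1\quad\text{subject to}\quad Y=(\F\tilde\mu)|_O+\tilde Z,
\qquad\lambda=\frac{\tau}{\sqrt N}.
\]
Define
\begin{equation}\label{rate}
M(\theta)=pe^{-\theta}+p_0+p_1I_0(\theta)+p_2e^{\theta},\qquad
\Lambda=\max_{\theta\ge0}\Big\{-\frac{\theta^2}{4\tau^2}-\log M(\theta)\Big\}.
\end{equation}
The function in braces is concave and vanishes at zero with slope $p-p_2>0$. Hence $\Lambda>0$. The admissible weights are
\begin{equation}\label{tau}
0<\tau<\tau_*:=\chi_d\sup_{\theta>0,\ M(\theta)<1}\frac{\log^2M(\theta)}{\theta},
\end{equation}
where $\chi_d>0$ depends only on $d$ and is fixed in the proof. This range is never empty. The choice $e^{-2\theta}=1-p$ gives $M(\theta)\le2\sqrt{1-p}$, so $\tau_*\to\infty$ as $p\to1$. In particular, $\tau=1$ is admissible when $1-p$ is below a constant depending on $d$.

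\begin{thm}\label{main}
Fix $d$, the four probabilities, $\tau\in(0,\tau_*)$ and $\eta\in(0,1)$. There are $\alpha=\alpha(d,\eta)$ and $n_0$ with the following property. Let $n\ge n_0$ and
\begin{equation}\label{eps}
\exp(-N^{1/30})\le\epsilon\le1/2.
\end{equation}
Suppose that either
\begin{enumerate}
\item[(a)] $\Delta(T)\ge\alpha/n$ and $\displaystyle r\le(1-\eta)\frac{\Lambda N}{\log(N/\epsilon)}$, or
\item[(b)] $d=2$, $\Delta(T)\ge1.68/m$ and $\displaystyle r\le\frac{\Lambda N}{300\log(N/\epsilon)}$.
\end{enumerate}
Then, with probability at least $1-\epsilon$, $(\mu,Z)$ is the unique solution of $\PTN$.
\end{thm}

For odd $n$, the separation in (b) is $3.36/(n-1)$. The next theorem shows that the constant in (a) is exact.

\begin{thm}[Proof in Section \ref{pf:converse}]\label{converse}
Fix $d$, the four probabilities, any $\tau>0$ and $\eta\in(0,1)$. Let $T$ be the comb $\{0,1/q,\dots,(q-1)/q\}^d$, so that $r=q^d$, and suppose that $n\Delta(T)=n/q\to\infty$. Let the adversarial spikes equal $1$. If (\ref{eps}) holds and
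\[
r\ge(1+\eta)\frac{\Lambda N}{\log(N/\epsilon)},
\]
then for large $n$ the probability that $(\mu,Z)$ does not solve $\PTN$ exceeds $\epsilon$. If $r\ge(1+\eta)\Lambda N/\log N$, this probability tends to one.
\end{thm}

Such combs exist with $r$ within a factor $1+o(1)$ of either bound. For the program of \cite{VHA} we obtain the following.

\begin{cor}\label{cor}
Let $d=2$, $\lambda=1/n$ and $O=J$. Let each sample be corrupted independently with probability $s/n^2$, by an arbitrary value.
\begin{enumerate}
\item[(i)] There is a numerical constant $C_s>0$ such that, for large $n$ and under (\ref{eps}), recovery is exact with probability at least $1-\epsilon$ if
\[
\Delta(T)\ge\frac{1.68}m,\qquad s\le C_sn^2,\qquad r\le\frac{n^2}{400\log(n^2/\epsilon)}.
\]
\item[(ii)] Let $s=o(n^2)$ and $n\Delta(T)\to\infty$. The probability of exact recovery tends to one if $r\le(1-\eta)n^2/\log(n^2)$. For combs it tends to zero if $r\ge(1+\eta)n^2/\log(n^2)$.
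\end{enumerate}
\end{cor}
\begin{IEEEproof}
Adversarial spikes may vanish, so Theorem \ref{main} applies with $p=1-p_2$ and any small fixed $p_2\ge s/n^2$. For $\tau=1$, $\Lambda\to\max_\theta(\theta-\theta^2/4)=1$ as $p_2\to0$. This gives (i), and with $\epsilon=N^{-\eta/4}$ it gives the first half of (ii). For the second half, the proof of Theorem \ref{converse} with $p=1$ produces a direction in which the objective has negative derivative. Adding spikes cannot increase that derivative.
\end{IEEEproof}

\section{The Dual Certificate and the Recovery Condition}\label{sec:cert}
Let $\Psi=[\Psi_0\ \Psi_1]$, where $\Psi_0$ has the $r$ columns $e_{f_j}$ and $\Psi_1$ has the $dr$ columns $n^{-1}\partial_be_f|_{f=f_j}$, $1\le b\le d$. Put $\omega(f)=\min\{1,n^2\operatorname{dist}(f,T)^2\}$. We use separation only through the following property.

\begin{defn}
$T$ is \emph{$(\kappa,C_0)$-regular}, where $\kappa,C_0\ge1$, if $\|\Psi\|\le C_0\sqrt N$ and $\Psi$ has a left inverse $\Gamma$, with corresponding row blocks $\Gamma_0,\Gamma_1$, such that:
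\begin{enumerate}
\item[(R1)] $\|\Gamma_0\|^2\le\kappa/N$, and each column of $\Gamma_0$ has $\ell_1$ norm at most $\kappa r/N$;
\item[(R2)] $\|\Gamma\|\le C_0/\sqrt N$, and each column of $\Gamma$ has $\ell_2$ norm at most $C_0\sqrt r/N$;
\item[(R3)] $\|\Gamma e_f\|_1\le C_0$ and $\|\Gamma_0e_f\|_1\le1-\omega(f)/C_0$ for all $f$.
\end{enumerate}
\end{defn}

\begin{lem}[Proof in Section \ref{pf:regular}]\label{regular}
There is $C_0=C_0(d)$ such that the following hold.
\begin{enumerate}
\item[(a)] For each $\kappa\in(1,2]$ there is $\alpha$ such that, for large $n$, every $T$ with $\Delta(T)\ge\alpha/n$ is $(\kappa,C_0)$-regular.
\item[(b)] If $d=2$, $m\ge2000$ and $\Delta(T)\ge1.68/m$, then $T$ is $(17,C_0)$-regular.
\end{enumerate}
\end{lem}

The polynomial $Q(f)=\langle h,\Gamma_0e_f\rangle$ is a certificate for the noiseless problem, since $Q(f_j)=\bar h_j$ and $|Q|\le1-\omega/C_0$. For a measure with polar form $d\nu=\zeta\,d|\nu|$, set
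\begin{equation}\label{D}
D(\nu)=\int_{T^c}\big(1-\re(\zeta Q)\big)\,d|\nu|\ \ge\ \frac1{C_0}\int\omega\,d|\nu|.
\end{equation}
For $z\in\mathbb C$, let $\gamma_k(z)$ be $|z|$, $0$, $-\re(\overline{\sgn Z_k}\,z)$ or $-|z|$ when sample $k$ is clean, missing, a random spike or an adversarial spike, respectively. These functions are independent, positively homogeneous and $1$-Lipschitz, and $\E e^{-\theta\gamma_k(z)}=M(\theta|z|)$. Define
\[
g=\lambda^{-1}\Gamma_0^*h,\qquad\Phi_0(x)=\sum_{k\in J}\gamma_k(x_k),\qquad\Phi(x)=\Phi_0(x)+\re\langle g,x\rangle.
\]

\begin{prop}[Proof in Section \ref{pf:prop}]\label{prop}
Fix $\kappa\ge1$ and the parameters of Theorem \ref{main}. Let $n$ be large, let (\ref{eps}) hold, and let $T$ be $(\kappa,C_0(d))$-regular with
\[
r\le(1-\eta)\frac{\Lambda N}{\kappa^2\log(N/\epsilon)}.
\]
With probability at least $1-\epsilon$, $D(\nu)+\lambda\Phi(\F\nu)>0$ for every measure $\nu\ne0$.
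\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Every feasible pair has the form $(\mu+\nu,Z-x|_O)$ with $x=\F\nu$. By convexity of the modulus, $\|Z-x|_O\|_1-\|Z\|_1\ge\Phi_0(x)$ and
\[
\|\mu+\nu\|_{\TV}-\|\mu\|_{\TV}\ge\re\sum_j\bar h_j\nu(\{f_j\})+|\nu|(T^c)=\lambda\re\langle g,x\rangle+D(\nu).
\]
So the objective increases by at least $D(\nu)+\lambda\Phi(x)$. For (a), apply Lemma \ref{regular}(a) with $\kappa^2\le(1-\eta/2)/(1-\eta)$, and Proposition \ref{prop} with $\eta/2$. For (b), use $\kappa=17$ and $17^2<300$.
\end{IEEEproof}

The proof of Proposition \ref{prop} runs as follows when $\kappa$ is close to one. A fixed vector $v$ with $\|v\|_\infty\le1$ has $\Phi(v)\le0$ with probability at most $e^{-\Lambda\|v\|_1}$. Each large entry of a possible counterexample $x$ is of one of two kinds. Either it lies in a container that is cheap to describe, or its neighbors in a sparse graph carry about $N/r$ times its modulus. For entries of the second kind we pay $\log N$ once per disjoint neighborhood. All other costs are of lower order, which leads to the condition $\Lambda N/r>\log N$.

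\section{Examples}\label{sec:ex}
Without spikes or missing samples, $\Lambda=\tau^2$. For $\tau=1$ and spikes at a small rate $\rho$, expanding (\ref{rate}) at $\theta=2$ gives
\[
\Lambda=1-(e^2I_0(2)-1)\rho+O(\rho^2)\quad\text{(random)},\qquad
\Lambda=1-(e^4-1)\rho+O(\rho^2)\quad\text{(adversarial)}.
\]
The two coefficients are about $15.8$ and $53.6$. The condition $p>p_2$ permits any rate $\rho<1$ of random spikes and any rate $\rho<1/2$ of adversarial ones.

The random source phases cannot be dropped. Take a comb with negative amplitudes and no spikes, and let $\nu=r^{-1}\sum_j\delta_{f_j}$. The derivative of the objective in the direction $\nu$ is $-1+(1+o(1))\lambda N/r$. So $\PTN$ fails once $r\ge(1+\eta)\tau\sqrt N$.

Some upper bound on $\tau$ is also needed. Let $\Omega$ be the support of $Z$, and let $\nu$ have density $\sum_{k\in\Omega}\sgn(Z_k)e^{-2\pi\ii k\cdot f}$. By Parseval's identity, the derivative in this direction is at most $\sqrt{|\Omega|}-\lambda|\Omega|$. This is negative if $\tau^2|\Omega|>N$.

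\section{Conclusion}\label{sec:con}
For well separated sources, the worst-case threshold of $\PTN$ is $\Lambda N/\log N$ in every dimension, and Dirac combs attain it. The converse concerns this program and not all estimators. We have not made $n_0$ explicit, and we do not treat failure probabilities below the range (\ref{eps}). The exact constant at a small fixed separation and the largest admissible $\tau$ remain open.

\section{Appendix}
\subsection{Setting and Main Lemmas}
Until the end of Section \ref{pf:container} we assume the hypotheses of Proposition \ref{prop}. Constants $C,C'$ may change from line to line and may depend on $d,\kappa,\tau,\eta$ and the four probabilities. The constants $C_1,C_2,C_3\ge1$ depend only on $d$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $T$, $\epsilon$ and the vectors considered.

Let $\theta_*$ attain the maximum in (\ref{rate}), and put
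\[
\theta=\frac{\theta_*}\kappa,\qquad a=\frac\Lambda{\theta_*},\qquad L=\frac{\log(N/\epsilon)}{(1-\eta)a\theta}.
\]
The hypotheses give
\begin{equation}\label{L}
\kappa r/N\le1/L,\qquad\log N\le CL,\qquad L\le CN^{1/30}.
\end{equation}
By (\ref{tau}), we may fix $\theta_0>0$ such that $a_0=-\theta_0^{-1}\log M(\theta_0)$ is positive and $\tau\le\chi_da_0^2\theta_0$. Since $M(t)\ge e^{-t}$ for $t\ge0$, we have $a,a_0\le1$.

Let $\|y\|_A=\inf\{\|\nu\|_{\TV}:\F\nu=y\}$. Bernstein's inequality states that $\sup\|\partial_bP\|\le2\pi n\sup\|P\|$ for a trigonometric polynomial $P$ of degree at most $n$ in each variable. By duality, it holds for polynomials with values in any normed space. In particular, the columns of $\Psi$ have $A$-norm at most $2\pi$. It also gives a grid of $O_d(N)$ frequencies on which each scalar $P$ attains at least half of its maximum modulus. Let $\mathcal D$ consist of the vectors $\pm e_f,\pm\ii e_f$ with $f$ in this grid. Comparing support functions shows that
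\begin{equation}\label{grid}
\|y\|_A\le1\quad\Longrightarrow\quad y\in3\conv\mathcal D.
\end{equation}

Define $S=\Psi_0\Gamma_0$ and $R=\Psi_1\diag(h^2)\overline{\Gamma_1}$, where the diagonal matrix has entry $h_j^2$ at each index $(j,b)$.

\begin{lem}[Proof in Section \ref{pf:structure}]\label{structure}
If $x=\F\nu$, then
\[
\|x-\Psi\Gamma x\|_A\le C_1D(\nu),\qquad\|x-Sx-R\bar x\|_A\le C_1D(\nu).
\]
\end{lem}

\begin{lem}\label{mgf}
For every fixed $v$ with $\|v\|_\infty\le1$,
\[
\E e^{-\theta_0\Phi_0(v)}\le e^{-\theta_0a_0\|v\|_1},\qquad
\E e^{-\theta\Phi(v)}\le e^{-\theta a\|v\|_1},\qquad
\E\big[e^{-\theta\Phi(v)/2}\mid h_1^2,\dots,h_r^2\big]\le e^{-\theta a\|v\|_1/2}.
\]
\end{lem}
\begin{IEEEproof}
The function $\log M$ is convex and vanishes at zero, so $\log M(t\vartheta)\le t\log M(\vartheta)$ for $0\le t\le1$. This gives the first bound. By (R1) and $\|v\|_2^2\le\|v\|_1$,
\[
\log\E e^{-\theta\Phi(v)}\le\frac{\theta^2\|\Gamma_0v\|_2^2}{4\lambda^2}+\sum_k\log M(\theta|v_k|)\le\frac{\|v\|_1}\kappa\Big(\frac{\theta_*^2}{4\tau^2}+\log M(\theta_*)\Big)=-\theta a\|v\|_1.
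\]
Given their squares, the $h_j$ have independent uniform signs. Since $\cosh t\le e^{t^2/2}$, the same calculation applies with $2$ in place of $4$. Replacing $\theta$ by $\theta/2$ then gives half of each term in the last bound.
\end{IEEEproof}

For $0\le u\le u'$, let $z^{[u,u']}=\sgn(z)(\min\{|z|,u'\}-\min\{|z|,u\})$. This map is $2$-Lipschitz, and we apply it to vectors entrywise. Suppose a vector $x$ is split into pieces $x^{[u,u']}1_E$. At each index the pieces are nonnegative multiples of $x_k$, so $\Phi$, $\Phi_0$ and $\|\cdot\|_1$ are additive over the pieces.

Let $\beta$ range over the powers of two in $[1/L,L]$, and put
\[
\mathcal X_\beta=\{x:\|x\|_1\le1,\ \|x-\Psi\Gamma x\|_A\le C_1\beta/\sqrt N\},\qquad n_u(x)=\#\{k:|x_k|\ge u/2\}.
\]
Let $\sigma_u(x)$ be the least power of two that is at least
\[
L^{-2}+\sum_{k:\ uL^{-4}<|x_k|\le uL^4}|x_k|.
\]
For $0<\delta\le1/2$ and $\psi(t)=t^{-1}\log^2(e+t)$, define
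\begin{equation}\label{H}
H_u=\delta^{-2}\Big(C\sigma_u(x)\frac{\log L}{\sqrt L}+C_2\,\beta\,\psi(Nu/\beta)\Big).
\end{equation}
If $u$ runs over a geometric progression of fixed ratio in $[1/(LN),1]$, then $\sum_u\sigma_u(x)=O(\log L)$. Indeed, there are $O(L)$ levels, and each entry is counted $O(\log L)$ times. So for fixed $\delta$, the first terms of (\ref{H}) sum to $o(1)$.

\begin{lem}[Proof in Section \ref{pf:uniform}]\label{uniform}
Let $\Xi$ be a random function on $\mathbb C^J$ with $\ell_1$ Lipschitz constant $\operatorname{Lip}\Xi$. Suppose that $\E e^{-\vartheta\Xi(v)}\le e^{-\vartheta a'\|v\|_1}$ whenever $\|v\|_\infty\le1$, where $\vartheta>0$ and $0<a'\le1$. Fix $\delta\in(0,1/2]$, $u\in[1/(LN),1]$ and $u'>u$. Let $\mathcal E$ be a fixed family of subsets of $J$, each of size at most $L^{30}/u$, with costs $\ell(E)$ such that
\begin{equation}\label{kraft}
\sum_{E\in\mathcal E}e^{-\ell(E)}\le\epsilon/L^3.
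\end{equation}
With probability at least $1-\epsilon/L^2$, for all $\beta$, $x\in\mathcal X_\beta$ and $E\in\mathcal E$, the vector $v=x^{[u,u']}1_E$ satisfies
\begin{equation}\label{unif}
\Xi(v)\ge a'\|v\|_1-\frac{u'}\vartheta\Big(\ell(E)+\frac{H_u}u\Big)-2(1+\operatorname{Lip}\Xi)\,\delta u\,n_u(x).
\end{equation}
\end{lem}

\begin{lem}[Proof in Section \ref{pf:container}]\label{container}
Let $\mathcal A\subset\mathbb C^J$ consist of at most $CN$ vectors, with $\ell_2$ norms at most $C$ and $\ell_\infty$ norms at most $CL^{-6}$. For each $u>0$ there is a family $\mathcal U$ of subsets of $J$ with
\[
\log|\mathcal U|\le C'L^{-4}/u,\qquad|U|\le C'L^7/u\quad(U\in\mathcal U),
\]
and with the following property. For every $y\in\conv\mathcal A$ with $\|y\|_1\le L^6$, some $U\in\mathcal U$ contains $\{k:|y_k|\ge u\}$. If $u>CL^{-6}$, one can take $\mathcal U=\{\emptyset\}$.
\end{lem}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}
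\emph{Step 1: Normalization.} Each entry of $g$ is a linear form in the $h_j$, and each entry of $R$ is a linear form in the $h_j^2$. By (R2), the coefficient vectors have $\ell_2$ norms at most $C\sqrt r/(\lambda N)$ and $C\sqrt r/N$, respectively. Both $h_j$ and $h_j^2$ have mean zero. Hoeffding's inequality, (\ref{eps}) and (\ref{L}) show that, with probability at least $1-\epsilon/2$,
\begin{equation}\label{good}
\|g\|_\infty\le C,\qquad\max_{k,l}|R_{kl}|\le C/\sqrt N,\qquad\#\{k\text{ not clean}\}\le(1-p)N+N^{2/3}.
\end{equation}
On this event $\operatorname{Lip}\Phi\le C$. Below we apply Lemma \ref{uniform} $O(L)$ times, always to families that do not depend on $\nu$. So (\ref{good}) and all these conclusions hold together with probability at least $1-\epsilon$. We work on that event.

Suppose that $\nu\ne0$, $x=\F\nu$, $D=D(\nu)$ and $D+\lambda\Phi(x)\le0$. If $x=0$, then (\ref{D}) forces $\nu$ to be supported on $T$, and $\Gamma\Psi=I$ gives $\nu=0$. We may therefore scale so that $\|x\|_1=1$. Then $D\le C\lambda$. Let $\beta$ be the least power of two that is at least $\max\{\sqrt ND,1/L\}$. By Lemma \ref{structure},
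\begin{equation}\label{beta}
x\in\mathcal X_\beta,\qquad\beta\le2\tau D/\lambda+2/L\le C.
\end{equation}
Put $u_0=\sqrt L/N$, $x^{\lo}=x^{[0,u_0]}$ and $x^{\hi}=x-x^{\lo}$.

\emph{Step 2: The low part.} We show that
\begin{equation}\label{low}
D/\lambda+\Phi(x^{\lo})\ge\tfrac12a_0\|x^{\lo}\|_1-o(1).
\end{equation}
By (R1), $\|g\|_2^2\le N/(\tau^2L)$. Also $\|x^{\lo}\|_2^2\le u_0$. Hence $|\langle g,x^{\lo}\rangle|\le L^{-1/4}/\tau$, and it suffices to treat $\Phi_0$.

For each $u=2^{-i}u_0\ge1/(LN)$ with $i\ge1$, apply Lemma \ref{uniform} to $\Phi_0$ with
\[
(\vartheta,a')=(\theta_0,a_0),\quad u'=2u,\quad\delta=a_0/32,\quad\mathcal E=\{J\},\quad\ell(J)=\log(L^3/\epsilon).
\]
Sum (\ref{unif}) over those $u$ that are at least $\beta/N$. We have $\sum_uu\,n_u(x)\le4\|x^{\lo}\|_1$ and $\sum_uu\,\ell(J)\le Cu_0L=o(1)$. The sum $\sum_u\psi(Nu/\beta)$ is bounded by a numerical constant.

The remaining piece $v$ of $x^{\lo}$ has $\|v\|_\infty\le2\beta/N$. By (\ref{good}),
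\[
\Phi_0(v)\ge\|v\|_1-4\beta(1-p)-o(1).
\]
Moreover, $1-p\le M(\theta_0)=e^{-a_0\theta_0}\le1/(a_0^2\theta_0)$. Adding the pieces gives
\[
\Phi_0(x^{\lo})\ge\tfrac12a_0\|x^{\lo}\|_1-\frac{C_3\beta}{a_0^2\theta_0}-o(1).
\]
Set $\chi_d=1/(2C_3)$. Then (\ref{beta}) and $\tau\le\chi_da_0^2\theta_0$ give (\ref{low}).

\emph{Step 3: A graph and containers.} By regularity and (\ref{L}), $|S_{kl}|\le1/L$, and the rows and columns of $S$ have squared $\ell_2$ norms at most $C/L$. Obtain $S'$ from $S$ by setting to zero all entries of modulus at most $L^{-6}$. Join $k,l\in J$ if $S'_{kl}\ne0$ or $S'_{lk}\ne0$. This graph is deterministic and has degree at most $CL^{11}$. Write $B_t(P)$ for the set of indices within graph distance $t$ of $P$. For large $n$,
\[
|B_t(P)|\le L^{12t}|P|.
\]

Put $y=x-S'x$. The columns of $S'$ have $\ell_1$ norms at most $CL^5$, so $\|y\|_1\le L^6$. By Lemma \ref{structure}, $y$ is the sum of $(S-S')x$, $R\bar x$ and a vector of $A$-norm at most $C/\sqrt N$. Let $\mathcal A$ consist of the columns of $S-S'$ and of $R$ and the elements of $\mathcal D/\sqrt N$, all multiplied by $\pm C$ and $\pm\ii C$ for a large constant $C$. By (\ref{grid}), $y\in\conv\mathcal A$. By (\ref{good}) and (\ref{L}), Lemma \ref{container} applies to $\mathcal A$. The set $\mathcal A$ is random only through the squares $h_j^2$.

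Fix a small $\xi\in(0,1/2)$. Constants $C$ will not depend on $\xi$, although the $o(1)$ terms may. Put $u_i=(1+\xi)^iu_0$, and consider the $O(L)$ indices $i\ge0$ with $u_i<1$. Let $q$ be the least integer with $(1+\xi)^q\ge\xi^{-2}$.

If $u_i\le L^{20}/N$, set $\mathcal U_i=\{J\}$. Otherwise let $\mathcal U_i$ be the family of Lemma \ref{container} at level $\xi u_i$. In both cases, for large $n$ and all $U\in\mathcal U_i$,
\begin{equation}\label{Ui}
\log|\mathcal U_i|\le L^{-3}/u_i,\qquad|U|\le L^{20}/u_i,\qquad U\ne\emptyset\ \Longrightarrow\ u_i\le L^{-4}.
\end{equation}

\emph{Step 4: Two families of sets.} For $i>q$, let $\mathcal E_i$ consist of the sets of size at most $L^{30}/u_{i-q}$ that have the form
\[
B_2(P)\setminus B_2(P'),\qquad\emptyset\ne P\subset J,\quad P'\subset B_4(P).
\]
Give such a set the cost
\begin{equation}\label{cost1}
|P|\log(8NL^3/\epsilon)+48|P'|\log L.
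\end{equation}
For $i\ge0$, let $\mathcal E_i'$ consist of the sets of size at most $L^{30}/u_i$ that have the form
\[
B_2(P)\cup\big(U\setminus B_2(P')\big),\qquad P\subset J,\quad U\in\mathcal U_i,\quad P'\subset B_2(U).
\]
Give such a set the cost
\begin{equation}\label{cost2}
|P|\log N+48|P'|\log L+2L^{-3}/u_i+\log(eL^3/\epsilon).
\end{equation}
If a set has several descriptions, $\ell$ is the least cost.

To check (\ref{kraft}), use $\sum_{P\subset W}t^{|P|}=(1+t)^{|W|}\le e^{t|W|}$. For $\mathcal E_i$, the sum over $P'$ contributes at most $e^{|P|}$. The total is then at most $\exp(e\epsilon/(8L^3))-1\le\epsilon/L^3$. For $\mathcal E_i'$, the sums over $P$, $U$ and $P'$ contribute at most $e$, $\exp(L^{-3}/u_i)$ and $\exp(L^{-4}/u_i)$, respectively.

Apply Lemma \ref{uniform} to $\Phi$, with $a'=a$ and $\delta=\xi^2$, in two ways:
\begin{itemize}
\item to $\mathcal E_i$, with $(u,u')=(u_{i-q},u_{i+1})$ and $\vartheta=\theta$;
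\item to $\mathcal E_i'$, with $(u,u')=(u_i,u_{i+1})$ and $\vartheta=\theta/2$, conditionally on any values of the $h_j^2$ for which the bound on $R$ in (\ref{good}) holds.
\end{itemize}
Lemma \ref{mgf} justifies both applications. The families $\mathcal E_i$ are deterministic, which is why they can use the sharp exponent $\theta$.

\emph{Step 5: Decomposition of the high part.} Call $k$ \emph{local} if $|x_k|>L^{20}/N$ and $|y_k|<\xi|x_k|$. For a local index,
\[
(1-\xi)|x_k|\le|(S'x)_k|\le L^{-1}\sum_{l\in B_1(\{k\})}|x_l|.
\]
Go through the local indices in decreasing order of $|x_k|$. Keep an index if its graph distance from all those already kept exceeds two. Let $K$ be the resulting set. Each local index is within distance two of an element of $K$ whose entry has at least the same modulus. The sets $B_1(\{k\})$, $k\in K$, are disjoint, and $|K|\le N/L^{20}$. Therefore
\begin{equation}\label{pack}
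(1-\xi)L\sum_{k\in K}|x_k|\le\|x^{\hi}\|_1+u_0L^{12}|K|\le\|x^{\hi}\|_1+L^{-7}.
\end{equation}

Let $K_i=\{k\in K:u_i<|x_k|\le u_{i+1}\}$, and write $K_{\ge i}$ and $K_{>i}$ for the corresponding unions. Then $|K_{\ge i}|\le1/u_i$. For large $n$, $K_i=\emptyset$ when $i\le q$. Choose $U_i\in\mathcal U_i$ containing $\{k:|y_k|\ge\xi u_i\}$. Then $U_i$ contains every nonlocal index with $|x_k|>u_i$. Indeed, for such an index either $|y_k|>\xi u_i$, or $u_i<L^{20}/N$ and $U_i=J$. Define
\[
E_i=B_2(K_i)\setminus B_2(K_{>i}),\qquad E_i'=B_2(K_{>i+q})\cup\big(U_i\setminus B_2(K_{\ge i})\big).
\]
We claim that
\begin{equation}\label{decomp}
x^{\hi}=\sum_{i>q}x^{[u_{i-q},u_{i+1}]}1_{E_i}+\sum_{i\ge0}x^{[u_i,u_{i+1}]}1_{E_i'}.
\end{equation}
Fix an index $l$. Let $t$ be the largest integer with $l\in B_2(K_t)$, or $-\infty$ if there is none. Consider a nonzero layer $x_l^{[u_i,u_{i+1}]}$, so that $|x_l|>u_i$. If $i\le t\le i+q$, this layer occurs once in the first sum and not in the second. If $t>i+q$, it occurs only in the second. If $t<i$, then $l$ is not local, so $l\in U_i$, and again it occurs only in the second. This proves (\ref{decomp}).

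\emph{Step 6: Summing the costs.} Discard the empty sets in (\ref{decomp}). The set $E_i$ lies in $\mathcal E_i$, with $P=K_i$ and $P'=K_{>i}\cap B_4(K_i)$. The set $E_i'$ lies in $\mathcal E_i'$, with $P=K_{>i+q}$, $U=U_i$ and $P'=K_{\ge i}\cap B_2(U_i)$. Both sets have size at most $2L^{24}/u_i$, as required. By (\ref{cost1}) and (\ref{cost2}),
\begin{align*}
\ell(E_i)&\le|K_i|\log(N/\epsilon)+C|K_{\ge i}|\log L,\\
\ell(E_i')&\le CL|K_{>i+q}|+C|K_{\ge i}|\log L+CL^{-3}/u_i.
\end{align*}
In the second line we absorbed the term $\log(eL^3/\epsilon)\le CL$. This is allowed because, by (\ref{Ui}), $E_i'\ne\emptyset$ implies $K_{>i+q}\ne\emptyset$ or $u_i\le L^{-4}$.

Summing geometric series gives
\[
\sum_iu_{i+1}|K_i|\le(1+\xi)\sum_{k\in K}|x_k|,\qquad
\sum_iu_{i+1}|K_{\ge i}|\le\frac C\xi\sum_{k\in K}|x_k|,\qquad
\sum_iu_{i+1}|K_{>i+q}|\le C\xi\sum_{k\in K}|x_k|.
\]
Recall that $\log(N/\epsilon)=(1-\eta)a\theta L$. By (\ref{pack}), the total contribution of the costs to (\ref{unif}) is
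\[
\sum_i\frac{u_{i+1}}\theta\big(\ell(E_i)+2\ell(E_i')\big)\le(1-\eta)a\|x^{\hi}\|_1+C\xi+o(1).
\]
The terms $H_u$ contribute $o(1)$. Indeed, $u'/u\le4\xi^{-2}$, the first terms of (\ref{H}) sum to $o(1)$, and so do the second terms, because $\beta\le C$ and $Nu_i=(1+\xi)^i\sqrt L$. Finally, $\sum_iu_in_{u_i}(x)\le C/\xi$, so the last terms of (\ref{unif}) contribute at most $C\xi$. By (\ref{decomp}) and additivity,
\[
\Phi(x^{\hi})\ge\eta a\|x^{\hi}\|_1-C\xi-o(1).
\]
Adding (\ref{low}) yields
\[
D/\lambda+\Phi(x)\ge\min\{\eta a,a_0/2\}-C\xi-o(1).
\]
This is positive if $\xi$ is chosen small and then $n$ large. The contradiction proves the proposition.\hfill$\square$

\subsection{Proof of Lemma \ref{structure}}\label{pf:structure}
By (R3), the polynomial $f\mapsto(I-\Psi\Gamma)e_f$ has $A$-norm at most $1+2\pi C_0$. Since $\Gamma\Psi=I$, it vanishes on $T$ together with its gradient. Bernstein's inequality and Taylor's formula give
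\[
\|(I-\Psi\Gamma)e_f\|_A=O_d(\omega(f)).
\]
Integrating and using (\ref{D}) proves the first bound.

For the second bound, let $z=\Gamma_1x$. We have the identity
\[
z_{j,b}=h_j^2\,\overline{z_{j,b}}+2\ii h_j\im(\bar h_jz_{j,b}).
\]
It therefore suffices to show that $\sum_{j,b}|\im(\bar h_jz_{j,b})|=O_d(D(\nu))$. The restriction of $\nu$ to $T$ contributes nothing to $z$. Fix $f\notin T$ and put $t=1-\re(\zeta(f)Q(f))\ge\omega(f)/C_0$. We prove that
\begin{equation}\label{imag}
\sum_{j,b}\big|\im\big(\bar h_j\zeta(f)(\Gamma_1e_f)_{j,b}\big)\big|=O_d(t),
\end{equation}
and integration then completes the proof.

If $\omega(f)=1$, (\ref{imag}) follows from (R3). Otherwise, let $f_l$ be a nearest source and expand $\Gamma e_f$ at $f_l$. Up to an $\ell_1$ error $O_d(\omega(f))$, it has the entry $1$ at index $l$, the real entries $n(f-f_l)_b$ at the indices $(l,b)$, and zeros elsewhere. Hence the left side of (\ref{imag}) is
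\[
O_d\big(\sqrt{\omega(f)}\,|\im(\bar h_l\zeta(f))|+\omega(f)\big).
\]
The same expansion gives $Q(f)=\bar h_l+O_d(\omega(f))$. Thus $|\im(\bar h_l\zeta(f))|^2\le2(1-\re(\bar h_l\zeta(f)))=O_d(t)$, and (\ref{imag}) follows.\hfill$\square$

\subsection{Proof of Lemma \ref{uniform}}\label{pf:uniform}
We first prove two standard covering estimates in the form needed. The number of multisets of at most $t$ elements from a set of size $P$ is at most $\exp(t\log(e+eP/t))$.

\begin{lem}\label{nets}
Let $t>0$.
\begin{enumerate}
\item[(a)] If a real matrix has $P$ rows, each of $\ell_2$ norm at most one, then the image of the Euclidean unit ball has a $t^{-1/2}$-net in $\ell_\infty$ of entropy at most $t\log(e+2eP/t)$.
\item[(b)] The convex hull of at most $P$ points of $[-1,1]^P$ has a $t^{-1/2}$-net in $\ell_\infty$ of entropy $O(t\log^2(e+P/t))$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Given $z$ in the ball, start from $z'=0$. While some signed row $w$ has $\langle w,z-z'\rangle>t^{-1/2}$, add $t^{-1/2}w$ to $z'$. Each step decreases $\|z-z'\|_2^2$ by at least $1/t$. So the final $z'$ is determined by a multiset of at most $t$ signed rows.

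(b) For $t\le1$ use $\{0\}$. Otherwise put $l=\log(e+P/t)$. Write a point of the hull as the mean of a random vertex, and average $\lceil6tl\rceil$ independent copies. By Hoeffding's inequality, the error $w$ satisfies $\PP(|w_k|\ge jt^{-1/2})\le2e^{-3lj^2}$. Hence
\[
\E\sum_k\lfloor t^{1/2}|w_k|\rfloor\le2P\sum_{j\ge1}e^{-3lj}\le t.
\]
For some sample, $w$ is therefore within $t^{-1/2}$ in $\ell_\infty$ of $t^{-1/2}$ times an integer vector of $\ell_1$ norm at most $t$. The possible averages have entropy $O(tl^2)$, and the integer vectors have entropy $O(tl)$.
\end{IEEEproof}

Fix $E\in\mathcal E$, $\beta$ and a possible value $\sigma\in[L^{-2},2]$ of $\sigma_u$. We claim that
\[
\{x|_E:x\in\mathcal X_\beta,\ \sigma_u(x)=\sigma\}
\]
has a $\delta u$-net in $\ell_\infty$ of entropy at most $H_u/u$.

Write $\Psi\Gamma=WV$ with $W=\Psi/\sqrt N$ and $V=\sqrt N\,\Gamma$. The rows of $W$ and the columns of $V$ have norms at most $C/\sqrt L$, and $\|V\|\le C$. Put $\varrho^2=u\sigma\sqrt L$. We first approximate $Vx$ within $C\varrho$ in $\ell_2$, treating three parts of $x$ separately.
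\begin{itemize}
\item The entries of modulus at most $uL^{-4}$ have squared $\ell_2$ norm at most $uL^{-4}\le\varrho^2$. Replace them by zero.
\item At most $L^{-4}/u$ entries have modulus above $uL^4$. Record their positions, and their values to accuracy $N^{-3}$. The error is at most $N^{-2}\le\varrho$, and the entropy is at most $CL^{-3}/u$.
\item The other entries have $\ell_1$ norm at most $\sigma$. Their image under $V$ lies in the convex hull of $4N$ fixed vectors of norm at most $C\sigma/\sqrt L$. Let $t=\sigma^2/(L\varrho^2)$. If $t<1$, replace the image by zero. Otherwise, a variance computation shows that some average of $\lceil t\rceil$ vertices is within $C\varrho$ of it. The entropy is at most $Ct\log N$.
\end{itemize}
The total entropy of this approximation is at most $C\sigma/(u\sqrt L)$.

The residual lies in a ball of radius $C\varrho$. Apply Lemma \ref{nets}(a) to the real and imaginary parts of the rows of $W$ indexed by $E$, with accuracy $\delta u/4$. This corresponds to $t=C\sigma/(\delta^2u\sqrt L)$, and $|E|/t\le L^{33}$. The additional entropy is at most $C\sigma\log L/(\delta^2u\sqrt L)$.

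Finally, $x-\Psi\Gamma x\in3C_1\beta N^{-1/2}\conv\mathcal D$ by (\ref{grid}). Apply Lemma \ref{nets}(b) to its real and imaginary parts, with accuracy $\delta u/4$. Here $P=O_d(N)$ and $t=(12C_1\beta)^2/(N\delta^2u^2)$. The entropy is at most $C_2\delta^{-2}\beta\psi(Nu/\beta)/u$. Adding the approximations proves the claim.

For a net point $\tilde x$, put $\tilde v=\tilde x^{[u,u']}1_E$. Since $\|\tilde v/u'\|_\infty\le1$, we may apply the moment bound to $\tilde v/u'$. We use the lemma only for $\Xi=\Phi$ and $\Xi=\Phi_0$, and we take their positive homogeneity as part of the hypothesis on $\Xi$. Markov's inequality then gives
\[
\PP\Big\{\Xi(\tilde v)<a'\|\tilde v\|_1-\frac{u'}\vartheta\Big(\ell(E)+\frac{H_u}u\Big)\Big\}\le e^{-\ell(E)-H_u/u}.
\]
There are $O(\log^2L)\le L$ pairs $(\beta,\sigma)$. By (\ref{kraft}), a union bound over these pairs, the sets $E$ and the net points gives failure probability at most $\epsilon/L^2$.

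Now let $\tilde x$ approximate $x|_E$. Where $|x_k|<u/2$, both $v_k$ and $\tilde v_k$ vanish. Hence $\|v-\tilde v\|_1\le2\delta u\,n_u(x)$, and (\ref{unif}) follows.\hfill$\square$

\subsection{Proof of Lemma \ref{container}}\label{pf:container}
The last assertion is immediate, so assume that $u\le CL^{-6}$ and put $t=\lceil CL^{-6}/u\rceil$. Let $X$ be the average of $t$ independent random elements of $\mathcal A$, each with mean $y$.

Suppose that $|y_k|\ge u$. Then $X_k-y_k$ is a sum of independent centered terms bounded by $2u$. If its variance is $V$, then
\[
\E|X_k|^4\le8(|y_k|^4+3V^2+4u^2V)\le24(\E|X_k|^2)^2.
\]
The Paley--Zygmund inequality gives $\PP(|X_k|\ge u/2)\ge(3/4)^2/24>1/50$.

On the other hand, $\E\|X-y\|_2^2\le C^2/t$. Therefore
\[
\E\,\#\{k:|X_k|\ge u/2\}\le\frac{4\|y\|_1}u+\frac{16C^2}{tu^2}\le\frac{C'L^6}u.
\]
Take the union of $\lceil50\log(4N)\rceil$ independent copies of the set $\{k:|X_k|\ge u/2\}$. With probability at least $3/4$ it contains $\{k:|y_k|\ge u\}$. With probability at least $1/2$ its size is at most $C'L^7/u$. So some outcome has both properties.

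Let $\mathcal U$ be the family of all unions of this form that obey the size bound. It does not depend on $y$. Each member is determined by $O(t\log N)$ elements of $\mathcal A$, so $\log|\mathcal U|\le C't\log^2N\le C'L^{-4}/u$.\hfill$\square$

\subsection{Proof of Lemma \ref{regular}}\label{pf:regular}
The multidimensional large sieve \cite{Huxley} states that $\sum_j|\langle e_{f_j},v\rangle|^2=O_d(N)\|v\|_2^2$ when $\Delta(T)\ge1/n$. Each derivative block of $\Psi$ is $\Psi_0$ multiplied by a bounded diagonal matrix. Hence $\|\Psi\|=O_d(\sqrt N)$.

Let $w$ be a product probability vector on $\{-m,\dots,m\}^d$, even in each coordinate. Set
\[
K(f)=\sum_kw_ke^{2\pi\ii k\cdot f},\qquad G=\Psi^*\diag(w)\Psi,\qquad\Gamma=G^{-1}\Psi^*\diag(w).
\]
Call $n^{-|s|}\partial^s$ a scaled derivative. Up to sign, the entries of $G$ and of $\Psi^*\diag(w)e_f$ are scaled derivatives of $K$ at the points $f_l-f_j$ and $f-f_j$, respectively. In particular, they are real. If $G$ is invertible, then
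\begin{equation}\label{gram}
\Gamma\Psi=I,\qquad\Gamma\Gamma^*\preceq\|w\|_\infty G^{-1},\qquad\Gamma_{\cdot,k}=w_kG^{-1}(\Psi_{k,\cdot})^*.
\end{equation}

(a) Choose $t\in(0,1/4)$ with $(1-2t)^{-d}<\kappa$. Let $W$ be a smooth even function with compact support in $(-1/2,1/2)$, such that $0\le W\le1$ and $W=1$ on $[-1/2+t,1/2-t]$. Take $w_k$ proportional to $\prod_bW(k_b/n)$. Then $N\|w\|_\infty\le(1-2t)^{-d}+o(1)$.

The scaled derivatives of $K$ of order at most three are bounded by $\pi^3$. By summation by parts, they are also $O_{d,W}((1+n|f|)^{-d-1})$. Since $w_k\ge1/N$ for $\|k\|_\infty\le n/4$, the kernel $K$ is a convex combination of a normalized Dirichlet kernel, with weight at least $3^{-d}$, and a function bounded by one. Therefore
\begin{equation}\label{peak}
|K(f)|\le1-c\min\{1,n^2|f|^2\},
\end{equation}
where $c>0$ depends only on $d$.

Fix $f$ and a nearest source $f_l$. Separation gives $\sum_{j\ne l}(1+n|f-f_j|)^{-d-1}=O_d(1/\alpha)$. It follows that $G=G_0+O_{d,W}(1/\alpha)$ in the $\ell_1$ and $\ell_2$ operator norms. Here $G_0$ is diagonal. Its first $r$ entries equal one, and the others equal $\sum_kw_k(2\pi k_1/n)^2$, which lies between two positive constants depending only on $d$. For large $\alpha$, (\ref{gram}) now gives (R1) and (R2), and the kernel bounds give $\|\Gamma e_f\|_1=O_d(1)$.

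Subtract $K(f-f_l)$ from entry $l$ of $\Gamma_0e_f$. By the same estimates, the resulting vector and its scaled derivatives of order at most two have $\ell_1$ norm $O_{d,W}(1/\alpha)$. This vector and its gradient vanish at $f_l$. Taylor's formula therefore bounds its norm by $O_{d,W}(\omega(f)/\alpha)$. With (\ref{peak}), this gives $\|\Gamma_0e_f\|_1\le1-c\,\omega(f)/2$ for large $\alpha$. The resulting $C_0$ depends only on $d$.

(b) We use the kernel of \cite{FG16,VDHP}, which is the tensor square of a product $K_1$ of three Dirichlet kernels. The following deterministic estimates come from \cite{FG16,VDHP} and are collected in the appendix of \cite{VHA}. Some are obtained there numerically. We use them only for this part of the lemma. They hold for $m\ge2000$ and $\Delta(T)\ge1.68/m$.
\begin{itemize}
\item The coefficients of $K_1$ are nonnegative and at most $1.3/m$. Also $0.467/m\le|K_1''(0)|^{-1/2}\le0.468/m$ and $|K_1(t)|+|K_1'(t)|/m=O((1+m|t|)^{-3})$.
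\item Rescale the derivative columns of $\Psi$ so that $G$ has unit diagonal. Then the absolute row sums of $G-I$ are at most $0.24$.
\item For $h\in\{\pm1\}^r$, the interpolant $Q=\langle h,\Gamma_0e_f\rangle$ satisfies $|Q|\le1$. Outside the Euclidean discs of radius $0.212568/m$ about the sources, $|Q|\le0.9866$. In the disc about $f_l$, $h_l\partial_b^2Q\le-1.4809m^2$ for $b=1,2$, and $|\partial_1\partial_2Q|\le1.4743m^2$.
\end{itemize}

The rescaling is by a factor bounded above and below, and it does not change $\Gamma_0$. After it, $\|G^{-1}-I\|\le0.32$ and the rows of $\Psi$ have squared norms at most $21r$. Also $N\|w\|_\infty\le6.77$. By (\ref{gram}), $N\|\Gamma_0\|^2\le6.77\cdot1.32<17$. The columns of $\Gamma_0$ have $\ell_1$ norms at most $6.77(1+0.32\sqrt{21})r/N<17r/N$. Condition (R2) follows in the same way. The row sum bound and the decay of the kernel give $\|\Gamma e_f\|_1=O(1)$.

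Since $\Gamma_0e_f$ is real, its $\ell_1$ norm is the maximum of $|Q(f)|$ over $h\in\{\pm1\}^r$. In the disc about $f_l$, the Hessian bounds give $h_lQ(f)\le1-0.0033m^2\|f-f_l\|_2^2$. Bernstein's inequality gives $h_lQ(f)\ge1-4\pi^2(0.2126)^2>-0.8$ there. Together with the bound outside the discs, this proves (R3).\hfill$\square$

\subsection{Proof of Theorem \ref{converse}}\label{pf:converse}
In this section $L=N/r$, so that $L\to\infty$ and $L\le CN^{1/30}$. For $l\in(\mathbb Z/q\mathbb Z)^d$, let $J_l=\{k\in J:k\equiv l\pmod q\}$. Then $|J_l|=(1+o(1))L$, uniformly in $l$. The measure $\nu_l=r^{-1}\sum_je^{-2\pi\ii l\cdot f_j}\delta_{f_j}$ satisfies $\F\nu_l=1_{J_l}$. The right derivative of the objective along $(\mu+t\nu_l,Z-t1_{J_l}|_O)$ at $t=0$ is $\lambda X_l$, where
\[
X_l=\frac1{\lambda r}\re\sum_j\bar h_je^{-2\pi\ii l\cdot f_j}+\sum_{k\in J_l}\gamma_k(1).
\]
So recovery fails if $X=\min_lX_l$ is negative.

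Put $\Pi(\theta)=\theta^2/(4\tau^2)+\log M(\theta)$. Since $\lambda r\to\infty$, for every real $\theta$ we have
\[
\log\E e^{-\theta X_l}=r\log I_0\big(\theta/(\lambda r)\big)+|J_l|\log M(\theta)=L\Pi(\theta)+o(L).
\]
The Legendre transform $\Lambda_\delta=\max_\theta\{\theta\delta-\Pi(\theta)\}$ is finite and continuous in $\delta$, and $\Lambda_0=\Lambda$. Fix $\delta>0$ with $\Lambda_\delta\le(1+\eta/2)\Lambda$. The maximizing $\theta$ is positive. Since $\Pi$ is finite and differentiable on $\mathbb R$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} shows that $-X_l/L$ obeys a large deviation principle with speed $L$ and with this transform as its rate function. Thus, uniformly in $l$,
\[
\PP(X_l<-\delta L)\ge e^{-L\Lambda_\delta-o(L)}.
\]
For $l\ne l'$, the sets $J_l$ and $J_{l'}$ are disjoint, and $\sum_j|e^{-2\pi\ii l\cdot f_j}+e^{-2\pi\ii l'\cdot f_j}|^2=2r$. Hence $\log\E e^{-\theta(X_l+X_{l'})}\le2L\Pi(\theta)+o(L)$. By Markov's inequality,
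\[
\PP(X_l<-\delta L,\ X_{l'}<-\delta L)\le e^{-2L\Lambda_\delta+o(L)}.
\]
The second moment inequality, applied to the number of $l$ with $X_l<-\delta L$, yields
\begin{equation}\label{second}
\PP(X<-\delta L)\ge e^{-o(L)}\min\{1,re^{-L\Lambda_\delta}\}.
\end{equation}

Suppose first that $re^{-L\Lambda_\delta}\ge1$. Talagrand's inequality \cite[Theorem 2.1.13]{Tao} states that a convex $1$-Lipschitz function of independent complex variables of modulus at most one deviates from its median by $t$ or more with probability at most $Ce^{-t^2/C}$. The function $-X$ is convex and $O(\sqrt L)$-Lipschitz in the variables $h_j$ and $\gamma_k(1)$. A deviation of $\delta L/2$ therefore has probability at most $Ce^{-L/C}$. By (\ref{second}), the median of $X$ is below $-\delta L/2$ for large $n$. It follows that $\PP(X<0)\ge1-Ce^{-L/C}$, which tends to one. Since $r=Ne^{-o(L)}$, this case applies whenever $(1+\eta)\Lambda L\le\log N$. This proves the second assertion.

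In the remaining case, (\ref{second}) gives, for large $n$,
\[
\PP(X<0)\ge Ne^{-L\Lambda_\delta-o(L)}>Ne^{-(1+\eta)\Lambda L}\ge\epsilon.
\]
Since $\epsilon\le1/2$, the first assertion holds in both cases.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{CFG14} E. J. Cand\`es and C. Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{FG16} C. Fernandez-Granda, ``Super-resolution of point sources via convex programming,'' \emph{Inf. Inference}, vol. 5, 2016.
\bibitem{VDHP} I. Valiulahi, S. Daei, F. Haddadi, and F. Parvaresh, ``Two-dimensional super-resolution via convex relaxation,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019; arXiv:1711.08239.
\bibitem{TBSR} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{FTWZ} C. Fernandez-Granda, G. Tang, X. Wang, and L. Zheng, ``Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers,'' \emph{Inf. Inference}, vol. 7, 2018.
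\bibitem{VHA} I. Valiulahi, F. Haddadi, and A. Amini, ``Robustness of two-dimensional line spectral estimation against spiky noise,'' arXiv:1807.01185, 2018.
\bibitem{CC14} Y. Chen and Y. Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CD20} X. Chen and A. De, ``Reconstruction under outliers for Fourier-sparse functions,'' arXiv:1907.04274, 2019.
\bibitem{NT13} N. H. Nguyen and T. D. Tran, ``Exact recoverability from dense corrupted observations via $\ell_1$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{Li13} X. Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' \emph{Constr. Approx.}, vol. 37, 2013.
\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, ``Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
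\bibitem{CFG13} E. J. Cand\`es and C. Fernandez-Granda, ``Super-resolution from noisy data,'' \emph{J. Fourier Anal. Appl.}, vol. 19, 2013.
\bibitem{Tal90} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, 1990.
\bibitem{CP15} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{HR17} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. SODA}, 2016.
\bibitem{Tik26} K. Tikhomirov, ``Level-set entropy and sparse randomized embeddings,'' arXiv:2607.23017, 2026.
\bibitem{Carl85} B. Carl, ``Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces,'' \emph{Ann. Inst. Fourier}, vol. 35, 1985.
\bibitem{Zhang02} T. Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
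\bibitem{KW82} D. J. Kleitman and K. J. Winston, ``On the number of graphs without 4-cycles,'' \emph{Discrete Math.}, vol. 41, 1982.
\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol. 81, 1990.
\bibitem{Huxley} M. N. Huxley, ``The large sieve inequality for algebraic number fields,'' \emph{Mathematika}, vol. 15, 1968.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Tao} T. Tao, \emph{Topics in Random Matrix Theory}. Amer. Math. Soc., 2012.
\end{thebibliography}
\end{document}
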